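# Single-Click Heralding Attains the Rate–Fidelity Capacity of Photon-Starved Quantum Network Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Entanglement Generation Switch (EGS) lets many nodes share a few heralding stations. Its capacity region is known in terms of the success probability of whichever protocol the stations run. We ask how large this region can be for any hub that receives light from its nodes. In each time window the nodes send $M$ optical modes over pure-loss channels of transmissivity $\eta$ and obtain a bounded number of qubit pairs, each of fidelity at least $F\ge F_0$, for a fixed $F_0>3/4$. No quantum state survives between windows. We prove that for even $M$ and $M\eta\ll 1-F$ the largest total rate is $(1+o(1))M\eta(1-F)$, which is the rate of the single-click protocol. The converse allows arbitrary optical states, unbounded energy, joint measurements, feedback, and perfect quantum memory at the hub during the window. It extends to unequal losses and fidelities. The condition on $M\eta$ has the right order, since for two nodes and $M\eta\le1/2$ the optimal rate is $\Theta(M\eta(1-F)+M^2\eta^2)$. Finally, for two single-qubit nodes and a memoryless hub, single-click heralding is optimal at high loss among adaptive protocols of any duration.

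## I. Introduction

Quantum network nodes usually obtain entanglement by sending light to an intermediate device. Gauthier, Vardoyan and Wehner [1] proposed pooling such devices in an EGS. They showed that a switch with $R$ devices, each succeeding with probability $p_{\rm gen}$ per time slot, supports a total rate of $Rp_{\rm gen}$ under maximum weight scheduling.

That analysis treats $p_{\rm gen}$ as given. Its motivating example is the single-click protocol [2], [3], in which an attempt at fidelity $F$ over two arms of small transmissivity $\eta$ succeeds with probability about

$$2\eta(1-F).\tag{1}$$

This trade-off is a basic input to quantum network resource allocation [4]. However, it describes only one protocol. Nodes could emit squeezed, multiphoton or very bright states. The hub could interfere the light of many users, make nonlinear measurements, or store what it receives. Any of these might enlarge the capacity region.

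We show that when photons are scarce, none of them does so at leading order. In that regime (1) is a limit imposed by loss, and the EGS is an optimal architecture.

### A. Results Summary

All results concern qubit pairs and pure-loss channels from the nodes to the hub. The first two assume that quantum systems are reset after every window of $M$ transmissions, that a bounded number of pairs is delivered per window, and that fidelities are at least a fixed $F_0>3/4$.

- We bound the rates of every protocol by single-click rates when $M\eta/(1-F)$ is small, for any number of nodes (Theorem III.1). For equal losses and even $M$ this determines the capacity region to leading order, and the EGS attains it (Corollary III.1).
- We determine the optimal rate between two nodes with equal losses up to a constant factor, for $M\eta\le 1/2$ and including $F=1$ (Theorem III.2). Storage at the hub gives more than a constant-factor gain over single-click heralding exactly when $M\eta\gg1-F$.
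- We remove the reset assumption for two nodes that each hold one qubit and use a memoryless hub, at fixed $F\in(3/4,1)$ and high loss (Theorem III.3).

### B. Related Work

The closest converse results are those of Azuma et al. [5], [6]. They give tight bounds, with and without a middle station, for protocols that transmit qubit-dependent coherent states and produce entanglement with a single error type. We impose neither restriction, and the single-click protocol lies outside their class. The network capacity bounds of Pirandola [7] cover all protocols, but they allow distillation across many received photons and do not vanish as $F\to1$.

Promponas et al. [8] compare specific memoryless and memory-equipped switch designs. Propp et al. [9] introduced single-click multiplexing, which splits one node's mode among several modes of its partner. They observed that the lossier node should use more modes. Our achievability argument is the many-to-many version of their scheme. Our contribution is the matching converse, which to our knowledge is new even for one attempt between two nodes.

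The proof of Theorem III.3 uses a variant of the filtered singlet fraction of Verstraete and Verschelde [10]. It also uses the concurrence [11] and its contraction under local noise, an idea found in [12].

## II. Preliminaries

### A. Protocols for a general hub

Node $u$ is connected to the hub by a pure-loss channel of transmissivity $\eta_u>0$, and $\eta=\max_u\eta_u$. A *transmission* sends one optical mode from a node to the hub. A *session* is a pair of nodes $s=\{u,v\}$ with a required fidelity $F_s$. Fidelity means overlap with the singlet $\Psi$.

**Definition II.1 (Window protocol).** The nodes and the hub start in a product state. They make at most $M$ transmissions, at most $M_u$ of them from node $u$. Before, between and after these, they may perform arbitrary local operations and classical communication (LOCC), and the choice of each sender may depend on the transcript. Energy and local quantum memory are unrestricted.

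At the end, at most $R$ disjoint qubit pairs are delivered. Conditioned on the transcript, each pair delivered to session $s$ has fidelity at least $F_s$. The *rate* $\lambda_s$ is the expected number of pairs delivered to $s$.

We write

$$\xi=M\eta,\qquad \bar F_s=1-F_s,\qquad \zeta=\xi/\min_s\bar F_s .$$

If each mode carried one photon, the hub would receive at most $\xi$ photons per window on average.

### B. The single-click rate

In the single-click protocol one node prepares the qubit–mode state $\sqrt{1-\alpha}\,|0,0\rangle+\sqrt\alpha\,|1,1\rangle$, and the other does the same with parameter $\beta$. The hub mixes the modes on a balanced beam splitter and accepts if it detects exactly one photon. To leading order in the transmissivities $x,y$, the success probability is $P$ and the fidelity is $(1+S/P)/2$, where

$$P=x\alpha+y\beta,\qquad S=2\sqrt{xy\,\alpha(1-\alpha)\beta(1-\beta)}-(x+y)\alpha\beta .$$

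**Definition II.2 (Single-click rate).** For $x,y\ge0$ and $\tau\in[0,1)$, let

$$r_F(x,y)=\max_{\alpha,\beta}\{P: S\ge(2F-1)P\},\qquad \kappa_\tau(x,y)=\max_{\alpha,\beta}\,(S-\tau P).$$

Let $H(x,y)=4xy/(x+y)$, with $H(0,0)=0$.

**Proposition II.1.** *Let $3/4<F<1$. Then*

$$\kappa_\tau(x,y)=\frac{(1+\tau)(1-\tau)^2\,xy}{\big(\sqrt{x+\tau y}+\sqrt{y+\tau x}\big)^2},\qquad r_F=\min_{0\le\tau<2F-1}\frac{\kappa_\tau}{2F-1-\tau}.\tag{2}$$

*The minimum is attained at some $\tau>0$ with $2F-1-\tau\ge\frac25(1-F)$. Both functions are concave, nondecreasing and homogeneous of degree one in $(x,y)$. Moreover,*

$$(1-F)H(x,y)\le r_F(x,y)\le(1-F)(x+y),\tag{3}$$

*with equality throughout when $x=y$.*

## III. Optimality of Single-Click Heralding

Fix $F_0>3/4$ and $R\geq 1$. In this section $C$ denotes a constant depending only on $F_0$ and $R$. All proofs are in Section V-A.

### A. Capacity region

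An *allocation* assigns a number $x_{s,u}\ge0$ to each session $s$ and endpoint $u\in s$, subject to $\sum_{s\ni u}x_{s,u}\le M_u$ and $\sum_{s,u}x_{s,u}\le M$.

**Theorem III.1 (Capacity Region).** *Let $F_s\in[F_0,1)$ for all $s$.*

*(a) Suppose $\zeta\le1/C$. For every window protocol there are an allocation and numbers $e_s\ge0$ with $\sum_se_s\le C\xi\zeta^{1/8}$ such that, for all $s=\{u,v\}$,*

$$\lambda_s\le r_{F_s}(\eta_ux_{s,u},\eta_vx_{s,v})+\bar F_s\,e_s .$$

*(b) For every integer allocation, a hub made of beam splitters and photon counters achieves, simultaneously for all $s$,*

$$\lambda_s\ge(1-\xi)\,r_{F_s}(\eta_ux_{s,u},\eta_vx_{s,v}).$$

Apart from the error terms, the two bounds differ only by the rounding of the allocation. For equal losses, time sharing removes this difference.

**Corollary III.1 (Optimality of the EGS).** *Let $\eta_u=\eta$ for all $u$, let $M$ be even, and impose no per-node limits. If $F_s\in[F_0,1)$ and $\zeta\le 1/C$, every window protocol satisfies*

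$$\sum_s\frac{\lambda_s}{1-F_s}\le M\eta\,(1+C\zeta^{1/8}).$$

*Time-shared single-click stations achieve every rate vector for which this sum is at most $M\eta(1-\xi)$.*

The bound is linear, so it also holds for long-run rates under any classical control across windows.

Consider the EGS of [1] with a common fidelity $F$, batches of $L$ attempts, and no limit on the stations per session. Here $M=2RL$ and $p_{\rm gen}\ge(1-\xi)\,2L\eta(1-F)$. The capacity theorem of [1] states that maximum weight scheduling supports every rate vector with $\sum_s\lambda_s<Rp_{\rm gen}$. It therefore supports the rates of any window protocol with the same $M$, up to a factor $1-O(\zeta^{1/8})$.

### B. When storage at the hub helps

**Theorem III.2 (Threshold).** *Let two nodes with transmissivity $\eta$ each make $M/2$ transmissions, where $4$ divides $M$ and $\xi\le1/2$. For $F\in[F_0,1]$, the supremum $\lambda^*$ of the rates of window protocols satisfies*

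$$C^{-1}\big(\xi(1-F)+\xi^2\big)\le\lambda^*\le C\big(\xi(1-F)+\xi^2\big).$$

Thus single-click heralding is asymptotically optimal when $\zeta\to0$ and within a constant factor when $\zeta$ is bounded. When $\zeta$ is large it loses a factor of order $\zeta$.

### C. Protocols of unlimited duration

**Definition III.1 (Single-qubit protocol).** Nodes $A$ and $B$ each hold one qubit, initially in a separable state. In each round, each node applies an arbitrary instrument from its qubit to its qubit and one outgoing mode, and retains no other quantum system. The hub makes an arbitrary joint measurement of the two received modes, announces the outcome, and retains no quantum system. The nodes then perform LOCC on their qubits. All choices may depend on the full transcript. After a random number $T$ of rounds, the two qubits are delivered.

**Theorem III.3 (Single-Qubit Nodes).** *Fix $F\in(3/4,1)$ and the ratio $\eta_A/\eta_B$. As $\eta\to0$, every single-qubit protocol whose output has mean fidelity at least $F$ satisfies*

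$$\mathbb E[T]\ge\frac{1-o(1)}{r_F(\eta_A,\eta_B)},$$

*uniformly over protocols. Repeating the single-click protocol attains this bound.*

The restriction to one qubit matters. With two qubits per node, the purification scheme of Campbell and Benjamin [13] gives perfect pairs in $O(1/\eta)$ rounds.

## IV. Case Study

Take equal losses and $F=0.9$. To leading order, the optimal success probability per attempt is $0.2\,\eta$. For comparison, the symmetric coherent-state encoding with amplitudes $\pm\gamma$ has success probability $2|\gamma|^2\eta$ and fidelity $(1+e^{-4|\gamma|^2})/2$. This gives about $0.112\,\eta$ at the same fidelity.

Now take unequal losses and give a fraction $t$ of the modes to node $u$. By (2), the optimal rate per mode as $F\to1$ is asymptotic to

$$4(1-F)\Big(\frac1{t\eta_u}+\frac1{(1-t)\eta_v}\Big)^{-1}.$$

The best shares are proportional to $\eta_u^{-1/2}$ and $\eta_v^{-1/2}$. For $\eta_v=9\eta_u$, moving from $t=1/2$ to $t=3/4$ raises the rate from $1.8\,\eta_u(1-F)$ to $2.25\,\eta_u(1-F)$. The scheme of [9] realizes this gain, and Theorem III.1 shows that no window protocol does better at leading order.

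## V. Discussion

In the regime studied here, the leading-order rate is fixed by the loss, the required fidelity and the allocation of modes. Exceeding it takes either enough received photons per window or enough node memory to purify across windows.

The results are asymptotic. We have not optimized the exponent $1/8$ or the constants, so the bounds are not numerically sharp at experimental parameters. The exact rate at constant $\zeta$ remains open, as does a many-node version of Theorem III.3. Hubs that send light to the nodes are outside our model.

### A. Proofs

#### 1) Outline of goals to prove

After Proposition II.1, we prove two inequalities for a single measurement branch. Lemma V.1 solves the case of one received photon exactly. Lemma V.2 controls multiphoton corrections at high fidelity. Lemma V.3 then decomposes an arbitrary protocol into such branches, with no energy assumption. These give Theorems III.1 and III.2. Theorem III.3 follows by a drift argument.

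Write $\Phi=|\Psi\rangle\langle\Psi|$, $\Pi=I-\Phi$ and

$$O_\tau=2\Phi-(1+\tau)I=-\mathrm{SWAP}-\tau I .$$

Then $\|O_\tau\|\le2$. Sums over continuous outcomes denote integrals.

#### 2) Proof of Proposition II.1

The case $xy=0$ is immediate, so let $x,y>0$. A number $k\ge0$ bounds $S-\tau P$ exactly when, for all $\alpha,\beta$,

$$\begin{aligned}2\sqrt{xy\,\alpha(1-\alpha)\beta(1-\beta)}\le{}&k(1-\alpha)(1-\beta)+\big(k+(1+\tau)(x+y)\big)\alpha\beta\\&+(k+\tau x)\alpha(1-\beta)+(k+\tau y)\beta(1-\alpha).\end{aligned}$$

Apply the AM–GM inequality to each line of the right side. The two relevant ratios can be chosen independently, so the condition is equivalent to

$$\sqrt{xy}\le\sqrt{k\big(k+(1+\tau)(x+y)\big)}+\sqrt{(k+\tau x)(k+\tau y)} .$$

Put $p=\sqrt{x+\tau y}$ and $q=\sqrt{y+\tau x}$. At the value of $k$ given in (2), the two roots equal $\sqrt{xy}/(p+q)^2$ multiplied by

$$(1-\tau)\big(p^2+q^2+(1+\tau)pq\big)\quad\text{and}\quad(q+\tau p)(p+\tau q),$$

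respectively. They sum to $\sqrt{xy}$, which proves the formula for $\kappa_\tau$.

That formula is a multiple of $(g_1^{-1/2}+g_2^{-1/2})^{-2}$, where $g_1=xy/(x+\tau y)$ and $g_2=xy/(y+\tau x)$. It is therefore concave, nondecreasing and homogeneous.

Clearly $r_F\le\kappa_\tau/(2F-1-\tau)$. For the reverse inequality, let

$$\ell(\tau)=-\partial_\tau\ln\kappa_\tau=\frac2{1-\tau}-\frac1{1+\tau}+\frac{y/p+x/q}{p+q}.$$

For $0<\tau<1$, a maximizer of $S-\tau P$ has $P=\ell\kappa_\tau$, and hence $S/P=\tau+1/\ell$. The function $\tau+1/\ell$ is continuous, equals $\sqrt{xy}/(x+y)\le1/2$ at $\tau=0$, and tends to $1$ as $\tau\to1$. It therefore equals $2F-1$ at some $\tau>0$, which proves (2).

If this $\tau$ is at most $1/4$, then $2F-1-\tau\ge1/4$. Otherwise $\ell\le2/(1-\tau)+1/\tau\le5/(1-\tau)$, so $1/\ell\ge2(1-F)/5$.

Finally, $(p+q)^2\le2(1+\tau)(x+y)$ gives $\kappa_\tau\ge(1-\tau)^2H/8$, with equality if $x=y$. The minimum of $(1-\tau)^2/(2F-1-\tau)$ is $8(1-F)$, attained at $\tau=4F-3$. This gives the lower bound in (3) and equality for $x=y$. Concavity and symmetry give the upper bound. ∎

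#### 3) Inequalities for one branch

Let $\psi=\psi_A\otimes\psi_B$, with unit vectors $\psi_A\in\mathbb C^2\otimes\mathcal H_A$ and $\psi_B\in\mathbb C^2\otimes\mathcal H_B$. Call an operator $a$ on $\mathcal H_A$ *$x$-limited* if

$$|\langle u|a|u'\rangle|^2\le x+\operatorname{Var}_u(a),\qquad \operatorname{Var}_u(a)=\min_\gamma\|(a-\gamma)u\|^2,\tag{4}$$

for all orthonormal $u,u'$ in the support of $\psi_A$ on $\mathcal H_A$. The definition on $\mathcal H_B$ is the same.

If $[a,a^\dagger]=x$, then (4) holds, because $\|(a-\gamma)^\dagger u\|^2=\|(a-\gamma)u\|^2+x$. It remains true after adding an operator on an extra system that is in a product state with the rest. Such an addition leaves the left side of (4) unchanged and does not decrease the variance.

**Lemma V.1.** *If $a$ is $x$-limited, $b$ is $y$-limited and $c=a-b$, then*

$$\langle c\psi|O_\tau|c\psi\rangle\le\kappa_\tau(x,y).$$

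*Proof.* By continuity assume $x,y>0$. Write $\psi_A=\sum_i|i\rangle\otimes A|i\rangle$ with $A:\mathbb C^2\to\mathcal H_A$, and define $B$ similarly. If $A$ or $B$ has rank one, one output qubit is pure and the left side is nonpositive. Otherwise take a singular value decomposition

$$K=AB^\dagger=s_0|u_0\rangle\langle v_0|+s_1|u_1\rangle\langle v_1|,\qquad s_0\ge s_1>0 .$$

Put $a_{ij}=\langle u_i|a|u_j\rangle$ and $b_{ij}=\langle v_i|b|v_j\rangle$. Since $\langle\psi|\mathrm{SWAP}\otimes Y_A\otimes Y_B|\psi\rangle=\operatorname{Tr}(K^\dagger Y_AKY_B)$,

$$Q:=\langle c\psi|O_0|c\psi\rangle=2\operatorname{Re}\sum_{i,j}s_is_ja_{ij}\overline{b_{ij}}-\sum_js_j^2\big(\|au_j\|^2+\|bv_j\|^2\big).$$

Let $X=|a_{01}|^2$, $Y=|b_{01}|^2$, $n_A=\operatorname{Var}_{u_0}(a)$ and $n_B=\operatorname{Var}_{v_0}(b)$. Then

$$\|au_0\|^2=|a_{00}|^2+n_A,\qquad\|au_1\|^2\ge|a_{11}|^2+X,\qquad|a_{10}|^2\le n_A,$$

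and likewise for $b$. Dropping the terms $-s_j^2|a_{jj}-b_{jj}|^2$ gives

$$Q\le2s_0s_1\big(\sqrt{XY}+\sqrt{n_An_B}\big)-s_1^2(X+Y)-s_0^2(n_A+n_B).\tag{5}$$

The vectors $A_i=A^\dagger u_i$ and $B_i=B^\dagger v_i$ in $\mathbb C^2$ satisfy $\langle A_i,B_j\rangle=s_i\delta_{ij}$. Put $\alpha=\|A_1\|^2$ and $\beta=\|B_1\|^2$, so that $\|A_0\|^2=1-\alpha$ and $\|B_0\|^2=1-\beta$.

After normalization, $(A_0,B_1)$ and $(B_0,A_1)$ are two orthonormal bases of $\mathbb C^2$. The diagonal entries of the change of basis have a common squared modulus $t\le1$. Hence

$$s_0^2=tz_0,\quad s_1^2=tz_1,\qquad\text{where }z_0=(1-\alpha)(1-\beta)\ge z_1=\alpha\beta>0 .$$

Let $\bar a,\bar b$ be the means in $\psi$. Since $AB_1=s_1u_1$,

$$\|(a-\bar a)\psi_A\|^2\ge|\langle u_0|(a-\bar a)A|B_1\rangle|^2/\beta=t\alpha X .$$

In the same way $\|(b-\bar b)\psi_B\|^2\ge t\beta Y$. Variances add in a product state, so $\|c\psi\|^2\ge t(\alpha X+\beta Y)$. Together with (5), this gives

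$$Q-\tau\|c\psi\|^2\le t\Big[g(X,Y)+2\sqrt{z_0z_1n_An_B}-z_0(n_A+n_B)\Big],\tag{6}$$

where

$$g(X,Y)=2\sqrt{z_0z_1XY}-(z_1+\tau\alpha)X-(z_1+\tau\beta)Y .$$

The function $g$ is $S-\tau P$ evaluated at transmissivities $(X,Y)$, so $g\le\kappa_\tau$ on the whole quadrant.

Let $(\ell_A,\ell_B)=\nabla\kappa_\tau(x,y)\ge0$. Concavity and homogeneity give $\ell_Ax+\ell_By=\kappa_\tau(x,y)$ and $g(X,Y)\le\ell_AX+\ell_BY$ on the quadrant. The latter is equivalent to

$$(\ell_A+z_1+\tau\alpha)(\ell_B+z_1+\tau\beta)\ge z_0z_1 .$$

Scale $(\ell_A,\ell_B)$ down until this is an equality or both numbers vanish. In either case $\ell_A+\ell_B\le z_0-z_1$, and so $(z_0-\ell_A)(z_0-\ell_B)\ge z_0z_1$.

By (4), $X\le x+n_A$ and $Y\le y+n_B$. The bracket in (6) is therefore at most

$$\ell_Ax+\ell_By+2\sqrt{z_0z_1n_An_B}-(z_0-\ell_A)n_A-(z_0-\ell_B)n_B\le\kappa_\tau(x,y).\qquad∎$$

**Lemma V.2.** *In the same setting, let $Z$ act on $\mathcal H_A\otimes\mathcal H_B$. Put $\phi=(c+Z)\psi$ and $\delta^2=\|Z\psi\|^2+\|Z^\dagger\psi\|^2$. For a universal constant $C_1$,*

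$$\|\phi\|^2\le\sqrt{H(x,y)}\,\|\Pi\phi\|+C_1\|\phi\|\big(\|\Pi\phi\|+\delta\big).$$

*Proof.* Rescale so that $\|\phi\|=1$. Put $E=\|\Pi\phi\|^2$ and $\mu=\sqrt E+\delta$. We may assume that $\mu$ is below a small universal constant. It suffices to show $HE\ge1-O(\mu)$.

*Structure of the state.* Let $\psi_A'=(a-\bar a)\psi_A$ and $\psi_B'=(b-\bar b)\psi_B$. Then

$$c\psi=\psi_A'\psi_B-\psi_A\psi_B'+(\bar a-\bar b)\psi_A\psi_B$$

is an orthogonal sum. So $\|\psi'_A\|,\|\psi'_B\|=O(1)$, and $c\psi$ has Schmidt rank at most two.

The vector $c\psi$ is also within $O(\mu)$ of $\Psi\otimes\chi$, where $\chi=\langle\Psi|\phi\rangle$. The Schmidt coefficients of $\Psi\otimes\chi$ are those of $\chi$, divided by $\sqrt2$ and each taken twice. By the Eckart–Young theorem, $\chi$ is within $O(\mu)$ of a unit product vector $\chi_A\chi_B$.

Thus $c\psi$ has two Schmidt coefficients close to $1/\sqrt2$. Its support on side $A$ is then $\operatorname{span}\{\psi_A,\psi_A'\}$, and this support is $O(\mu)$-close to $\mathbb C^2\otimes\chi_A$. The same holds on side $B$. In Schmidt form,

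$$\psi_A=\sqrt{1-\alpha}\,p_0u_0+\sqrt\alpha\,p_1u_1,\qquad\psi_B=\sqrt{1-\beta}\,q_0v_0+\sqrt\beta\,q_1v_1,$$

we obtain $\alpha,\beta=O(\mu^2)$ and, up to a phase, $\chi=u_0v_0+O(\mu)$. Neither qubit of $c\psi$ is pure, so $\alpha,\beta>0$.

Let $(\alpha_0,\alpha_1)=(1-\alpha,\alpha)$, and similarly for $\beta$. Both $\|Zu_iv_j\|$ and $\|Z^\dagger u_iv_j\|$ are at most $\delta/\sqrt{\alpha_i\beta_j}$.

*The error component.* Consider

$$\sigma=\langle p_1q_1|\phi\rangle=\sqrt{\alpha\beta}\,(c+Z)u_1v_1=\vartheta\chi+\sigma',$$

where $\vartheta=\langle p_1q_1|\Psi\rangle$ and $\|\sigma'\|\le\sqrt E$. We have $\langle u_0v_0|c|u_1v_1\rangle=0$. Moving $Z$ onto the bra therefore gives $\langle u_0v_0|\sigma\rangle=O(\mu\sqrt{\alpha\beta})$. Hence

$$|\vartheta|\le(1+O(\mu))\sqrt E+O(\mu\sqrt{\alpha\beta})=O(\mu).\tag{7}$$

Since $\Psi$ is maximally entangled, $|\langle p_1q_0|\Psi\rangle|$ and $|\langle p_0q_1|\Psi\rangle|$ both equal $1/\sqrt2+O(\mu)$. Put $a_{01}=\langle u_0|a|u_1\rangle$ and $b_{01}=\langle v_0|b|v_1\rangle$. The components of $\phi$ along $p_1q_0u_0v_0$ and $p_0q_1u_0v_0$ give

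$$\sqrt\alpha\,|a_{01}|=1/\sqrt2+O(\mu),\qquad\sqrt\beta\,|b_{01}|=1/\sqrt2+O(\mu).\tag{8}$$

Moving $Z$ onto the bra again gives

$$\langle u_0v_1|\sigma\rangle=\sqrt{\alpha\beta}\,a_{01}+O(\mu\sqrt\alpha),\qquad\langle u_1v_0|\sigma\rangle=-\sqrt{\alpha\beta}\,b_{01}+O(\mu\sqrt\beta).$$

By (8), these two components together have norm $(1+O(\mu))\sqrt{(\alpha+\beta)/2}$. The corresponding components of $\vartheta\chi+\sigma'$ have norm at most $O(\mu)|\vartheta|+\sqrt E$. Using (7),

$$E\ge(1-O(\mu))(\alpha+\beta)/2 .$$

*Conclusion.* We have $\operatorname{Var}_{u_0}(a)\le\|\psi_A'\|^2/(1-\alpha)=O(1)$. So (4) and (8) give $\alpha x\ge1/2-O(\mu)$, and likewise $\beta y\ge1/2-O(\mu)$. Therefore $E\ge(1-O(\mu))(1/x+1/y)/4$, as required. ∎

#### 4) Decomposition of a protocol into branches

We first give an exact simulation of a transmission of transmissivity $\eta_u$. Let $n$ be the photon number, $D$ the displacement operator, and $0<\varepsilon_u<1-\eta_u$.

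1. The sender applies the instrument $W_z=\sqrt{\varepsilon_u}(1-\varepsilon_u)^{n/2}D(-z)$, with measure $d^2z/\pi$, and announces $z$.
2. The mode crosses a channel of transmissivity $\eta_u/(1-\varepsilon_u)$.
3. The hub applies $D(\sqrt{\eta_u}\,z)$.

To verify the simulation, evaluate on a coherent state:

$$D(\sqrt{1-\varepsilon_u}\,z)W_z|\gamma\rangle=\sqrt{\varepsilon_u}\,\langle\sqrt{\varepsilon_u}z|\sqrt{\varepsilon_u}\gamma\rangle\;|\sqrt{1-\varepsilon_u}\,\gamma\rangle .$$

The right side describes tapping off a fraction $\varepsilon_u$ of the light and heterodyning it. Displacements commute with loss after rescaling, which proves the claim.

Put $q=1-\varepsilon_u-\eta_u$ and $\theta^2=\eta_u/q$. Before the hub's displacement, the branch in which $k$ photons arrive acts as

$$|k\rangle_{\rm hub}\otimes\frac{(\theta e)^k}{\sqrt{k!}}\,\widetilde W_z,\qquad\widetilde W_z=\sqrt{\varepsilon_u}\,q^{n/2}D(-z),\tag{9}$$

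where $e$ is the annihilation operator of the lost mode. Averaging over displacements gives, for positive $Y$,

$$\int\widetilde W_z^\dagger Y\widetilde W_z\,\frac{d^2z}\pi=\varepsilon_u\operatorname{Tr}(q^nY)\,I .\tag{10}$$

Similarly, after $W_z$ the mode is on average thermal with mean $(1-\varepsilon_u)/\varepsilon_u$, whatever the input. This is why no energy constraint is needed.

**Lemma V.3.** *Let $4\xi\le\varepsilon\le1/4$. A window protocol can be refined into branches $\omega$ with unnormalized output vectors*

$$\phi_\omega=(c_\omega+Z_\omega)\psi_\omega,\qquad c_\omega=\gamma_\omega+\sum_ua_{\omega,u}.$$

*Here $\psi_\omega$ is a unit product vector over the nodes, with each node's lost modes counted as part of that node. The operators act only on lost modes, $\gamma_\omega$ is a scalar, and $a_{\omega,u}$ is a linear combination of the annihilation operators of node $u$.*

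*Put $w_{\omega,u}=[a_{\omega,u},a_{\omega,u}^\dagger]$ and $\delta_\omega^2=\|Z_\omega\psi_\omega\|^2+\|Z_\omega^\dagger\psi_\omega\|^2$. There are $m_u\le M_u$ with $\sum_um_u\le M$ such that*

$$\sum_\omega w_{\omega,u}\le(1+4\varepsilon)\eta_um_u,\qquad\sum_\omega\delta_\omega^2\le16\,\xi^2/\varepsilon^2 .\tag{11}$$

*This remains true if the nodes finish with a trace-nonincreasing operation that has product Kraus operators.*

*Proof.* Pad the protocol to exactly $M$ transmissions using a dummy node. Simulate each transmission as above with $\varepsilon_u=\eta_u/\nu$, where $\nu=\eta/\varepsilon$. Then $q\ge1/2$ and $\theta^2\le(1+4\varepsilon)\eta_u$.

Record all Kraus indices and all values of $z$, and finally measure the hub completely. Call the resulting record $\omega$. By (9),

$$\phi_\omega=\sum_{\mathbf k\in\mathbb N^M}h_\omega(\mathbf k)\prod_j\frac{(\theta_je_j)^{k_j}}{\sqrt{k_j!}}\;\psi^0_\omega .\tag{12}$$

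Here $\psi^0_\omega$ is a product vector, and $h_\omega(\mathbf k)$ is the hub's amplitude for its part of the record when it receives the Fock states $\mathbf k$. Let $c_\omega$ collect the terms with $|\mathbf k|\le1$ and $Z_\omega$ the rest, absorbing $\|\psi_\omega^0\|$ into both.

Let $\Gamma_k$ be the map (9), including the record of $z$. By (10), for every sender,

$$\Gamma_k^\dagger\Gamma_l=\delta_{kl}\,\pi_kI,\qquad\pi_k=\nu^k/(1+\nu)^{k+1}.$$

All other steps are isometries once their outcomes are recorded. Removing steps from last to first shows that the terms of (12), viewed as vectors in the direct sum over $\omega$, are orthogonal with squared norms $\prod_j\pi_{k_j}$.

For $Z_\omega^\dagger$, replace $e$ by $e^\dagger$ and take the complex conjugates of the hub's initial state and Kraus operators. These still form valid instruments. By (10), the same calculation applies with $\pi_k/q^k\le(2\nu)^k$ in place of $\pi_k$. Since $2M\nu\le1/2$,

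$$\sum_\omega\delta_\omega^2\le2\sum_{i\ge2}(2M\nu)^i\le16M^2\nu^2 .$$

For the first bound, consider the experiment in which each sender applies the normalized instrument $\sqrt{1+\nu}\,\widetilde W_z$ and the hub is given vacuum. Let $m_u$ be the expected number of transmissions from $u$ in this experiment.

Giving the hub one photon at step $j$ does not change the distribution of the $j$th sender $u_j$, who is chosen earlier. Thus

$$\sum_{\omega:\,u_j=u}|h_\omega(\mathbf 1_j)|^2\,\|\psi_\omega^0\|^2=(1+\nu)^{-M}\Pr(u_j=u).$$

Multiply by $\theta^2$ and sum over $j$ to obtain the first bound in (11). A final contraction can only decrease the sums in (11). ∎

Now let $\Omega$ be a set of branches, each with a designated pair for session $\{u,v\}$. Define

$$p=\sum_\Omega\|\phi_\omega\|^2,\quad X=\sum_\Omega w_{\omega,u},\quad Y=\sum_\Omega w_{\omega,v},\quad\delta^2=\sum_\Omega\delta_\omega^2 .$$

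Group all other nodes with $v$. By the remark after (4), Lemmas V.1 and V.2 apply to each branch with $(x,y)=(w_{\omega,u},w_{\omega,v})$.

Replacing $\phi_\omega$ by $c_\omega\psi_\omega$ changes the expectation of $O_\tau$ by at most $2\delta_\omega(2\|\phi_\omega\|+\delta_\omega)$. The functions $\kappa_\tau$ and $H$ are concave and homogeneous, hence superadditive. Lemma V.1 and Cauchy–Schwarz give

$$\sum_\Omega\langle\phi_\omega|O_\tau|\phi_\omega\rangle\le\kappa_\tau(X,Y)+4\delta\sqrt p+2\delta^2 .\tag{13}$$

If the mean fidelity on $\Omega$ is at least $1-\bar F$, Lemma V.2 similarly gives

$$\big(1-C_1\sqrt{\bar F}\big)\sqrt p\le\sqrt{\bar F\,H(X,Y)}+C_1\delta .\tag{14}$$

#### 5) Proofs of Theorems III.1 and III.2

*Branches with several pairs.* Suppose a branch delivers at least two pairs, and select two of them. Some bipartition of the nodes separates the endpoints of both. Across it, $c_\omega\psi_\omega$ has Schmidt rank at most two. Its fidelity with $\Psi\otimes\Psi$ is therefore at most $1/2$, because a state of Schmidt number $k$ has fidelity at most $k/d$ with a maximally entangled state of dimension $d$ [14].

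The actual mean fidelity with $\Psi\otimes\Psi$ is at least $2F_0-1>1/2$. If these branches have total probability $p$ and total error weight $\delta^2$, then

$$\sqrt{(2F_0-1)p}\le(\sqrt p+\delta)/\sqrt2+\delta .$$

So $p=O(\delta^2)$, and these branches contribute $O(\xi^2/\varepsilon^2)$ to the total rate.

*Proof of Theorem III.1(a).* Take $\varepsilon=\zeta^{1/8}$. Let $\Omega_s$ consist of the branches that deliver exactly one pair, to session $s$, and define $p_s,X_s,Y_s,\delta_s$ as above. By (11),

$$x_{s,u}=\frac{\sum_{\Omega_s}w_{\omega,u}}{(1+4\varepsilon)\eta_u}$$

is an allocation, and $\sum_s(X_s+Y_s)\le2\xi$. Put $r_s=r_{F_s}(X_s,Y_s)$.

If $\bar F_s\ge\varepsilon^2$, use (13) with the value of $\tau$ from Proposition II.1:

$$p_s\le r_s+\frac{10\delta_s\sqrt{p_s}+5\delta_s^2}{\bar F_s}\le r_s+\varepsilon p_s+\frac{30\,\delta_s^2}{\varepsilon^5}.$$

If $\bar F_s<\varepsilon^2$, then (14) and (3) give $p_s\le(1+O(\varepsilon))r_s+O(\delta_s^2/\varepsilon)$.

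In both cases, homogeneity and (3) yield

$$p_s\le r_{F_s}(\eta_ux_{s,u},\eta_vx_{s,v})+O(\varepsilon)\bar F_s(X_s+Y_s)+O(\delta_s^2/\varepsilon^5).$$

Divide the error terms by $\bar F_s\ge\xi/\zeta$, sum over $s$, and include the branches with several pairs. The total is

$$O(\xi\varepsilon+\xi\zeta/\varepsilon^7)=O(\xi\zeta^{1/8}).\qquad∎$$

*Proof of Theorem III.1(b).* Let $m=x_{s,u}$ and $m'=x_{s,v}$ be positive. Each mode is emitted by its own qubit, as in Section II-B. Split every mode of $u$ into $m'$ equal parts and every mode of $v$ into $m$ equal parts. Each of the $mm'$ pairs of modes then meets at its own balanced beam splitter. If the whole hub detects exactly one photon, deliver the corresponding pair of qubits.

Loss acts as in (9) with $\widetilde W_z$ replaced by $(1-\eta_u)^{n/2}$, and with $\theta_u^2=\eta_u/(1-\eta_u)$. This factor reduces each squared norm by a factor of at least $1-\eta$. It also changes $\alpha$ bijectively, which the sender compensates.

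Each of the $2mm'$ detectors then heralds the single-click state for the parameters $(\theta_u^2/2m',\theta_v^2/2m)$, up to a known phase. By homogeneity and monotonicity, the rate at fidelity $F_s$ is at least

$$(1-\eta)^M\,r_{F_s}(m\theta_u^2,m'\theta_v^2)\ge(1-\xi)\,r_{F_s}(m\eta_u,m'\eta_v).$$

When $m=m'$, using $m$ ordinary stations gives the same bound. ∎

*Proof of Corollary III.1.* The converse follows from part (a) and (3). For achievability, give all $M$ modes to one session, split equally between its endpoints, and time-share among sessions. ∎

*Proof of Theorem III.2.* For the upper bound we may assume $\xi\le1/16$, since always $\lambda^*\le R$. Take $\varepsilon=1/4$. Then $X+Y=O(\xi)$ and $\delta^2=O(\xi^2)$, and branches with several pairs contribute $O(\xi^2)$.

If $1-F\le1/(4C_1^2)$, then (14) gives $p=O(\xi(1-F)+\xi^2)$. Otherwise (13) with $\tau=0$ gives $p=O(\xi)=O(\xi(1-F))$.

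For the lower bound, part (b) gives the rate $\xi(1-F)/2$. Alternatively, each node sends $M/4$ dual-rail photons, each maximally entangled with a local qubit. The hub measures the total photon number in each pair of rails, stores one arrival from each node, and makes a Bell measurement. This yields a perfect pair with probability

$$\big(1-(1-\eta)^{M/4}\big)^2\ge\xi^2/25.\qquad∎$$

#### 6) Proof of Theorem III.3

Fix the value $\tau>0$ from Proposition II.1, which depends only on $F$ and $\eta_A/\eta_B$. Make all local Kraus indices public, since the protocol may ignore them. We use two potentials on pairs of qubits.

The first is the concurrence $\mathsf C$, extended homogeneously to positive operators. It is the convex roof of $2\sqrt{\alpha(1-\alpha)}$, where $\alpha$ is the smaller squared Schmidt coefficient of a pure state. It is continuous, subadditive and nonincreasing on average under LOCC [11]. A filter $K\otimes K'$ multiplies it by $|\det K\det K'|$. Replacing each pure state in an optimal decomposition by its leading Schmidt term shows that every state $\rho$ is within trace norm $\sqrt2\,\mathsf C(\rho)$ of a separable state.

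The second is

$$\mathsf V(\rho)=\sup\sum_l\operatorname{Tr}\big[O_\tau J_l\rho J_l^\dagger\big],$$

where the supremum is over product operators $J_l$ on the two qubits with $\sum_lJ_l^\dagger J_l\le I$. This function is sublinear and 2-Lipschitz in trace norm. On states it lies in $[0,1]$, and it vanishes on separable states. It is nonincreasing on average under trace-nonincreasing operations with product Kraus operators. Also $\mathsf V(\rho)\ge\operatorname{Tr}O_\tau\rho$.

**Lemma V.4.** *For small $\eta$, consider a measurement preceded by loss on two modes, with transmissivities at most $2\eta$. Let $M_k$ be its effective measurement operators. There are mixtures $M_k'$ of positive product operators such that $M_k'\ge M_k$ and $\sum_kM_k'=(1+\eta_1)I$, where $\eta_1=O(\eta)$.*

*Proof.* Apply (9) to each mode with $\varepsilon_u=1/2$, and refine the measurement to rank one. Each branch acts as $f(e)\widetilde W_z$, in two-mode notation, for an entire function $f$. For fixed $z$, completeness gives

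$$\sum_f|f(w)|^2=\exp\big(\theta_A^2|w_A|^2+\theta_B^2|w_B|^2\big).$$

The operator $f(e)=\int f(w)|w\rangle\langle w|\,d^4w/\pi^2$ is a compression of multiplication by $f$. Hence

$$f(e)^\dagger f(e)\le\int|f(w)|^2\,|w\rangle\langle w|\,d^4w/\pi^2 .$$

Define $M_k'$ by making this replacement. By (10), each mode contributes to $\sum_kM'_k$ the scalar factor

$$\tfrac12\operatorname{Tr}\big[q^n(1-\theta^2)^{-n-1}\big]=\frac1{2(1-\theta^2-q)}=1+O(\eta).\qquad∎$$

**Lemma V.5.** *There are a universal constant $C_2$ and a function $\epsilon(\eta)\to0$ with the following property. The two instruments used in a round determine a number $d\in[0,1]$ such that the states $\rho,\rho'$ before and after the round satisfy*

$$\mathbb E\,\mathsf C(\rho')\le(1-d)\,\mathsf C(\rho)+\epsilon(\eta),\qquad\mathbb E\,\mathsf V(\rho')\le\mathsf V(\rho)+C_2\,\eta\,d^{1/4}.$$

*Proof.* Simulate both transmissions with $\varepsilon_u=1/2$, and include $W_z$ in the nodes' instruments. This refinement can only increase the two expectations, and the closing LOCC can only decrease them.

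Regard the resulting Kraus operators $A_i,B_j$ as vectors in (qubit matrices) $\otimes$ (mode), with the normalized Hilbert–Schmidt norm. For $a=(i,j)$ put $J_a=A_i\otimes B_j$, and let $n$ be the total photon number. The modes are on average thermal with mean one, so

$$\sum_a\|J_a\|^2=1,\qquad\sum_a\|nJ_a\|^2=8 .$$

The remaining loss has transmissivity at most $2\eta$. Its isometry $G$ therefore satisfies, for every vector $J$,

$$\|GJ-|0\rangle_{\rm hub}\otimes J\|^2\le4\eta\,\|n^{1/2}J\|^2 .\tag{15}$$

Define

$$\gamma_A=\sum_i\max_{\|\varphi\|=1}\big|\det\langle\varphi|A_i\big|\le1,$$

where $\varphi$ ranges over mode vectors. Define $\gamma_B$ likewise, and let $d=1-\min(\gamma_A,\gamma_B)$.

*Concurrence.* The mode part of $A_i$ lies in a four-dimensional space. On it, Takagi's factorization diagonalizes the determinant form, with values $\lambda_1\ge\dots\ge\lambda_4\ge0$, and $\lambda_1$ is the maximum above. Multiply the second and fourth basis vectors by $\mathrm i$ and apply a normalized Hadamard matrix. Tracing out the mode in this basis gives Kraus operators with

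$$\sum|\det|=\lambda_1-\lambda_2+\lambda_3-\lambda_4\le\lambda_1 .$$

If the hub received vacuum, its outcome would be independent of the qubits given $a$. The mean concurrence would then be at most $\gamma_A\gamma_B\mathsf C(\rho)\le(1-d)\mathsf C(\rho)$. By (15), the real outputs differ from these by $O(\sqrt\eta)$ in total trace norm. Uniform continuity of $\mathsf C$ proves the first inequality.

*The potential $\mathsf V$.* Let $U_i$ be the polar unitary of the maximizing matrix $\langle\varphi|A_i$, whose singular values we call $s_0,s_1$. The component of $A_i$ along $U_i$ has squared norm at least $(s_0+s_1)^2/4\ge s_0s_1$. Define $U'_j$ in the same way for $B_j$.

Let $P_a$ be the projection onto $U_i\otimes U_j'$ in the matrix factor. Put $w_a=\|P_aJ_a\|^2$ and $\beta_a=\|(I-P_a)J_a\|^2$. Then $\sum_a\beta_a\le1-\gamma_A\gamma_B\le2d$.

Apply Lemma V.4 to the hub's measurement for each $a$, and define

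$$X_{ak}=\operatorname{Tr}_{\rm modes}\big[M_{ak}|J_a\rangle\langle J_a|\big],\qquad Y_{ak}=\operatorname{Tr}_{\rm modes}\big[(M'_{ak}-M_{ak})|J_a\rangle\langle J_a|\big].$$

Both are positive. The first is the process matrix of outcome $(a,k)$, and $X_{ak}+Y_{ak}$ has product Kraus operators. Dropping indices, put

$$p=\operatorname{Tr}PX,\quad b=\operatorname{Tr}(I-P)X,\quad p'=\operatorname{Tr}PY,\quad b'=\operatorname{Tr}(I-P)Y .$$

Then $\sum_kp'=\eta_1w_a$ and $\sum_kb'=\eta_1\beta_a$. Set $t=p'/(p+p')$ if $\beta_a\le w_a$ and $p+p'>0$, and $t=0$ otherwise. We claim that

$$\sum_{a,k}\|X-(1-t)(X+Y)\|_1=O(\eta\,d^{1/4}).\tag{16}$$

An index $a$ with $\beta_a>w_a$ contributes $\eta_1(w_a+\beta_a)\le2\eta_1\beta_a$.

For the other indices, $tp=(1-t)p'\le p'$. Positivity gives $\|X-pP\|_1\le2\sqrt{pb}+b$, and similarly for $Y$. Each summand is thus at most

$$2\sqrt{p'\cdot tb}+tb+2\sqrt{p'b'}+b' .$$

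By Cauchy–Schwarz, it remains to show that $\sum tb=O(\eta\sqrt d)$.

Let $\sigma_a$ be the mean of $t_{ak}$ when the hub receives vacuum. Apply (15) to $(I-P_a)J_a$ and to $P_aJ_a$, and use $\|n^{1/2}J\|^2\le\|J\|\,\|nJ\|$. This gives

$$\sum_ktb\le2\sigma_a\beta_a+8\eta\sqrt{\beta_a}\,\|nJ_a\|,\qquad\sigma_aw_a\le2\eta_1w_a+8\eta\sqrt{w_a}\,\|nJ_a\| .$$

Since $\beta_a\le w_a$, these combine to

$$\sum_ktb\le4\eta_1\beta_a+24\eta\sqrt{\beta_a}\,\|nJ_a\| .$$

Summing over $a$ with Cauchy–Schwarz proves (16).

A Hermitian process matrix $\Delta$ sends every state to an operator of trace norm at most $4\|\Delta\|_1$. By (16), the maps $(1-t)(X+Y)$ form a trace-nonincreasing operation after division by $1+O(\eta d^{1/4})$, and they have product Kraus operators. Monotonicity and Lipschitz continuity of $\mathsf V$ now give the second inequality. ∎

*Blocks.* Put $\kappa=\kappa_\tau(\eta_A,\eta_B)$, which is a fixed positive multiple of $\eta$. A block of at most $L$ rounds starting from a separable state is a protocol as in Lemma V.3, with $M_A=M_B=L$ and $\xi=2L\eta$. Append the operation that nearly attains $\mathsf V$.

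Apply (13) with $\varepsilon=\xi^{1/4}$ and with $\tau-\varepsilon$ in place of $\tau$. Use $4\delta\sqrt p\le\varepsilon p+4\delta^2/\varepsilon$ and $\kappa_{\tau-\varepsilon}(X,Y)\le\kappa_\tau(X,Y)+\varepsilon(X+Y)$. For small $L\eta$, the mean value of $\mathsf V$ at the end of the block is then at most $L\kappa+O((L\eta)^{5/4})$.

If the block instead starts from a state with $\mathsf C\le c_0$, Lipschitz continuity gives the bound

$$L\kappa+O\big((L\eta)^{5/4}\big)+3c_0 .\tag{17}$$

*Drift argument.* Assume $\mathbb E[T]<\infty$, and enlarge $\epsilon=\epsilon(\eta)$ so that $\epsilon\ge\eta$. Set $c_0=\epsilon^{1/2}$ and $L=\lceil\epsilon^{1/4}/\eta\rceil$. Then $L\eta\to0$, and (17) equals $(1+o(1))L\kappa$. Fix $d_0>0$, independent of $\eta$, with $C_2\eta d_0^{1/4}\le\kappa$.

Divide the rounds into segments. If the current state has $\mathsf C\le c_0$, the next segment is a block of $L$ rounds, cut short at $T$. Otherwise it is a single round, which we call *noisy* if $d>d_0$.

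Summing the first inequality of Lemma V.5 over all rounds gives

$$\mathbb E[\text{number of noisy single rounds}]\le\frac{\epsilon\,\mathbb E[T]}{c_0d_0}=o(1)\,\mathbb E[T].$$

In expectation, a block raises $\mathsf V$ by at most $(1+o(1))L\kappa$. A noisy single round raises it by at most $C_2\eta$, and any other single round by at most $\kappa$. Only the last block can be cut short.

Both potentials are bounded and start at zero, so optional stopping applies and gives

$$2F-1-\tau\le\mathbb E\,\mathsf V(\rho_T)\le(1+o(1))\,\kappa\,\big(\mathbb E[T]+L\big).$$

Since $L\kappa\to0$ and $r_F(\eta_A,\eta_B)=\kappa/(2F-1-\tau)$, the lower bound follows. Theorem III.1(b), with one mode per node and repeated until success, attains it. ∎

## References

[1] S. Gauthier, G. Vardoyan and S. Wehner, "A control architecture for entanglement generation switches in quantum networks," arXiv:2309.02098, 2023.

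[2] C. Cabrillo, J. I. Cirac, P. García-Fernández and P. Zoller, "Creation of entangled states of distant atoms by interference," *Phys. Rev. A* 59, 1025, 1999.

[3] P. C. Humphreys et al., "Deterministic delivery of remote entanglement on a quantum network," *Nature* 558, 268, 2018.

[4] G. Vardoyan and S. Wehner, "Quantum network utility maximization," *Proc. IEEE QCE*, 2023.

[5] K. Azuma, N. Sota, M. Koashi and N. Imoto, "Tight bound on coherent-state-based entanglement generation over lossy channels," arXiv:0908.2735, 2009.

[6] K. Azuma, N. Imoto and M. Koashi, "Optimal supplier of single-error-type entanglement via coherent-state transmission," arXiv:2203.17116, 2022.

[7] S. Pirandola, "End-to-end capacities of a quantum communication network," *Commun. Phys.* 2, 51, 2019.

[8] P. Promponas, L. Bacciottini, P. Polakos, G. Vardoyan, D. Towsley and L. Tassiulas, "Rate-fidelity tradeoffs in all-photonic and memory-equipped quantum switches," arXiv:2603.02610, 2026.

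[9] T. B. Propp et al., "Quantum strategies to overcome classical multiplexing limits," arXiv:2510.06099, 2025.

[10] F. Verstraete and H. Verschelde, "Optimal teleportation with a mixed state of two qubits," *Phys. Rev. Lett.* 90, 097901, 2003.

[11] W. K. Wootters, "Entanglement of formation of an arbitrary state of two qubits," *Phys. Rev. Lett.* 80, 2245, 1998.

[12] T. Konrad et al., "Evolution equation for quantum entanglement," *Nature Physics* 4, 99, 2008.

[13] E. T. Campbell and S. C. Benjamin, "Measurement-based entanglement under conditions of extreme photon loss," *Phys. Rev. Lett.* 101, 130502, 2008.

[14] B. M. Terhal and P. Horodecki, "Schmidt number for density matrices," *Phys. Rev. A* 61, 040301, 2000.
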